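\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title{A Variance-Reduced Quasi-Newton SQCQP Method with Optimal Oracle Complexity for Nonlinear Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we improve the conditional $O(\eps^{-2})$ outer-iteration bound of Tiwari and Ansary for quasi-Newton sequential quadratically constrained quadratic programming (SQCQP). The problem is to minimize an average of $N$ functions of $n$ variables under nonconvex equality and inequality constraints, without evaluating Hessians. The proposed method maintains a matrix bound on the errors of its curvature models and averages steps whose residuals are orthogonal. With Lipschitz Hessians and a uniform Mangasarian--Fromovitz condition, it reaches a Karush--Kuhn--Tucker (KKT) residual of order $\eps$ in $O(\min\{\eps^{-15/8},n^{1/2}\eps^{-3/2}\})$ outer iterations. Under a condition weaker than uniform linear independence, the bound becomes $O(\min\{\eps^{-7/4},n^{1/3}\eps^{-3/2}\})$. Under that condition and for $N\le1/\eps$, one variance-reduced run uses, in expectation, $O(\eps^{-7/4})$ constraint Jacobians and $O(N^{3/4}\eps^{-7/4})$ component gradients. The last count matches a known lower bound for unconstrained problems. The bounds have no logarithmic factor and no explicit dependence on the number of constraints. Nothing is assumed about step lengths, multipliers, or feasibility of subproblems.
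\end{abstract}

\section{Introduction}\label{sec:intro}

Many estimation and design problems require minimizing a large finite sum under deterministic nonlinear constraints. Variance reduction lowers the cost of the objective gradients. It has been combined with sequential quadratic programming for equality constraints \cite{BSYZ} and with level-constrained methods for inequality constraints \cite{BDL}. The benchmark for such methods is $O(\eps^{-2})$ iterations and $O(N+\sqrt N\eps^{-2})$ component gradients, as for SPIDER and PAGE \cite{SPIDER,PAGE}.

SQCQP methods keep a quadratic model of every constraint \cite{FLT,Solodov}. Tiwari and Ansary \cite{TA} learn these models from gradient differences and estimate the objective gradient by PAGE. Their main theorem gives an expected squared KKT residual of order $\eps^2$ after $O(\eps^{-2})$ outer iterations. It assumes that the step lengths stay away from zero, the multipliers are bounded, the penalties have bounded variation, and the subproblems yield accurate descent directions. It does not count oracle calls, and it uses only the boundedness of the learned matrices. It therefore does not show that learning constraint curvature improves the global rate.

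Without constraints, Lipschitz Hessians permit faster rates. The gradient complexity is then $O(\eps^{-7/4})$ \cite{CDHS,LiLin}, which is optimal in high dimension \cite{Zhang}. Reused or learned curvature gives $O(n+n^{1/2}\eps^{-3/2})$ \cite{DCJ}, $O(n^{1/4}\eps^{-13/8})$ \cite{JMP}, and $O(\min\{\eps^{-7/4},n^{1/3}\eps^{-3/2}\})$ \cite{MP}; see also \cite{ABSZ}. For finite sums, the upper bound $\widetilde O(N\eps^{-3/2}+N^{3/4}\eps^{-7/4})$ is due to \cite{AABHM}. Zhou \cite{Zhou} extends it to mean-square smoothness and shows that it is tight at high accuracy up to logarithms.

Less is known with nonlinear constraints. Dimou and O'Neill \cite{DO} obtain $O(\eps^{-3/2})$ iterations for equality constraints under the linear independence constraint qualification (LICQ), using exact Hessians. The recent framework \cite{LUR} transfers the rates of unconstrained algorithms to inequality-constrained problems, so no priority is claimed here for deterministic rates obtainable by that transfer. An $\Omega(\eps^{-2})$ barrier for composite and constrained formulations is given in \cite{Barrier}. Our bounds concern the residual of \cite{TA}, which measures complementarity by products. They are not claimed for stricter measures such as the gradient mapping.

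This paper makes three contributions, stated precisely in Theorem~\ref{thm:main} and its corollaries. All three allow equality and inequality constraints together.
\begin{enumerate}
\item Under a uniform Mangasarian--Fromovitz constraint qualification (MFCQ), which allows nonunique multipliers, the bound of \cite{TA} is reduced to $O(\min\{\eps^{-15/8},n^{1/2}\eps^{-3/2}\})$. If the Hessians are only uniformly continuous, as in the global analysis of \cite{TA}, the bound is still $o(\eps^{-2})$.
\item Under a condition implied by uniform LICQ, and also satisfied by any family of affine constraints, the best known unconstrained rate $O(\min\{\eps^{-7/4},n^{1/3}\eps^{-3/2}\})$ is attained. The number of constraints does not enter explicitly.
\item Under the same condition and for $N\le1/\eps$, a single run needs $O(\eps^{-7/4})$ Jacobians and $O(N^{3/4}\eps^{-7/4})$ component gradients in expectation. The latter improves on $\sqrt N\eps^{-2}$ and is optimal up to a constant. For first-order stationarity, this closes the logarithmic gap in \cite{Zhou} even without constraints.
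\end{enumerate}

The method differs from that of \cite{TA}, and several of its ingredients are known. The secant formula belongs to the classical symmetric rank-two family \cite{DM}. Carrying an error matrix along with a quasi-Newton matrix goes back to Thomas \cite{Thomas}. The trace potential with a correction for Hessian drift follows \cite{RN,WFO}. Inverse-square weights for orthogonal residuals come from Krylov methods \cite{CG}. Restarting at the boundary of a ball and returning an average appear in \cite{LiLin}. The penalty is smoothed as in \cite{Nesterov}, and the gradient correction is of SPIDER/PAGE type. What is added here is an error envelope shared by all constraints, its use to make the SQCQP residuals orthogonal, and a proof that averaging primal--dual pairs preserves approximate KKT conditions when the active set changes.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:method} describes the method, and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:conclusion} lists open questions.

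\section{Preliminaries and Problem Formulation}\label{sec:prelim}

The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{\ell=1}^NF_\ell(x)
\quad\text{s.t.}\quad h(x)=0,\quad c(x)\le0,
\end{equation}
with $h:\mathbb R^n\to\mathbb R^m$ and $c:\mathbb R^n\to\mathbb R^p$. Write $a=(h,c)$, let $J$ be its Jacobian, and put $\cL(x,y)=f(x)+y^\top a(x)$ for $y=(\lambda,\mu)$. Norms are Euclidean or spectral, and $\|d\|_P^2=d^\top Pd$ for $P\succeq0$. For $w=(w_h,w_c)\in\mathbb R^{m+p}$, let $w^\sharp=(w_h,[w_c]^+)$. The function $w\mapsto\|w^\sharp\|$ is convex and $1$-Lipschitz. The constraint violation is $V(x)=\|a(x)^\sharp\|$.

\begin{definition}[KKT residual \cite{TA}]
For $y=(\lambda,\mu)$ with $\mu\ge0$,
\[
\mathcal E(x,y)=\bigl\|\bigl(\nabla_x\cL(x,y),\ h(x),\ [c(x)]^+,\ \mu\odot c(x)\bigr)\bigr\|,
\]
where $\odot$ is the componentwise product.
\end{definition}

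Given $\rho,\eps>0$, let $Y=\{(\lambda,\mu):\mu\ge0,\ \|(\lambda,\mu)\|\le\rho\}$ and define
\[
\psi(w)=\max_{y\in Y}\Bigl\{y^\top w-\frac\eps2\|y\|^2\Bigr\},\qquad \Phi(x)=f(x)+\psi(a(x)).
\]
Then $0\le\psi(w)\le\rho\|w^\sharp\|$, and
\begin{equation}\label{eq:psi}
\psi(w)-\psi(w')\le\max_{y\in Y}y^\top(w-w'),\qquad
\nabla\psi(w)=\operatorname{proj}_Y(w/\eps)=\frac{w^\sharp}{\max\{\eps,\|w^\sharp\|/\rho\}}.
\end{equation}
The merit function $\Phi$ is used only in the analysis. The method never evaluates $f$ itself.

\section{Proposed Variance-Reduced Quasi-Newton SQCQP Method}\label{sec:method}

The method has positive parameters $\eps,R,\tau,\beta,L,\rho$ and an integer parameter $q\ge1$, all specified in Section~\ref{sec:analysis}. Put $\gamma=\eps/R$. A run is divided into \emph{stages}. During a stage the \emph{center} $x$ is fixed, and steps $d$ are sought in the ball $\|d\|\le R$. For a function $\varphi$ and a unit vector $u$, let
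\[
D_\varphi(u)=\bigl(\nabla\varphi(x+\tau u)-\nabla\varphi(x)\bigr)/\tau .
\]

A \emph{curvature table} for a list of functions holds one symmetric matrix $B$ for each function $\varphi$, and one common matrix $P\succeq0$, called the \emph{envelope}. Let $Q$ be the orthogonal projector onto the range of $P$. To \emph{reset} the table is to set every $B=0$ and $P=2LI$. The table \emph{learns} a vector $w$ as follows. If $Qw=0$, nothing changes. Otherwise put
\[
u=\frac{Qw}{\|Qw\|},\qquad z=\frac{Pu}{u^\top Pu},\qquad r=Q\bigl(D_\varphi(u)-Bu\bigr),
\]
and update
\begin{equation}\label{eq:update}
B^+=B+rz^\top+zr^\top-(u^\top r)zz^\top,\qquad P^+=P-\frac{Puu^\top P}{u^\top Pu}.
\end{equation}

Two tables are kept. The objective table has matrix $G$, envelope $P_f$ and projector $Q_f$. The constraint table has matrices $C_1,\dots,C_{m+p}$ and envelope $P_a$. Write $C(y)=\sum_iy_iC_i$ and
\[
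\widehat a_i(d)=a_i(x)+\nabla a_i(x)^\top d+\tfrac12d^\top C_id .
\]

Let $d^-$ be the previous step of the stage, and let $\xi$ be a correction to the model gradient. The subproblem is a penalized QCQP with objective
\begin{equation}\label{eq:model}
\mathcal M(d)=(\nabla f(x)+\xi)^\top d+\tfrac12d^\top Gd+\psi(\widehat a(d))
+2\|d-d^-\|_{P_f}^2+2\|d\|_{P_a}^2+3\gamma\|d\|^2 .
\end{equation}
Only an approximate local solution is required:
\begin{equation}\label{eq:accept}
\|d\|\le R,\qquad \mathcal M(d)\le\mathcal M(d^-),\qquad
\text{and either }\|d\|=R\ \text{ or }\ \|\nabla\mathcal M(d)\|\le\eps .
\end{equation}
Such a point can always be computed without oracle calls. Indeed, $\nabla\mathcal M$ is Lipschitz on the ball. Gradient descent from $d^-$, cut off if it reaches the sphere, therefore satisfies \eqref{eq:accept} after finitely many steps. We fix any deterministic, measurable solver for \eqref{eq:accept}.

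When $q>1$, the correction is updated after each step $s=d-d^-$ with $\bar s=Q_fs\ne0$ by
\begin{equation}\label{eq:batch}
\xi^+=\xi+\frac{\|\bar s\|}{q^2}\sum_{i=1}^{q^2}Q_f\,D_{F_{\ell_i}}\bigl(\bar s/\|\bar s\|\bigr),
\end{equation}
where the $\ell_i$ are independent and uniform on $\{1,\dots,N\}$. If $\bar s=0$, then $\xi$ is unchanged.

\begin{algorithm}[ht]
\caption{Quasi-Newton SQCQP with error envelopes and residual averaging}\label{alg}
Choose whether averaging is on or off; if it is off, take $q=1$. Set $x=x^0$ and reset both tables.
\begin{enumerate}
\item \emph{New stage.} Evaluate $\nabla f(x)$, $a(x)$, $J(x)$. Set $d^-=\xi=0$. Empty the block $\cB$ and the list $\mathcal I$.
\item \emph{Inner step.} Find $d$ satisfying \eqref{eq:accept}. Set $s=d-d^-$, $y=\nabla\psi(\widehat a(d))$ and $g=\xi+Gd+4P_fs$.
\item \emph{Move.} If $\|d\|=R$, do the following. Set $x\gets x+d$ and add $3\beta I$ to both envelopes. Reset any table whose envelope now has norm above $3L$. If $q>1$, reset the objective table in any case. Go to Step 1.
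\item \emph{Correction.} Set $d^-\gets d$. If $q>1$, apply \eqref{eq:batch}. With probability $1-1/q$, independently of everything else, go to Step 2.
\item \emph{Record.} Set $g^a=(C(y)+4P_a)d$. The constraint table learns $d$. With the updated matrices set $v^a=C(y)d-g^a$. The constraint table learns $v^a$. Append the record $(d,y,g,v^a)$ to $\cB$. If $|\cB|<q$, go to Step 2.
\item \emph{Refresh.} Let $(d_\cB,y_\cB,g_\cB,v^a_\cB)$ be the mean of the $q$ records in $\cB$. The objective table learns $d$ and then $d_\cB$. Set $v_\cB=Gd_\cB-g_\cB+v^a_\cB$. Both tables learn $v_\cB$. Set $\xi=0$.
\item \emph{Acceptance.} Accept the block if each of its records has $\|\nabla_x\cL(x,y)\|\le11LR$. In that case append it to $\mathcal I$, first emptying $\mathcal I$ if averaging is off.
\item \emph{Termination.} If $\sum_{\cB\in\mathcal I}\|v_\cB\|^{-2}\ge\eps^{-2}$, return
\[
\bar x=x+\sum_{\cB\in\mathcal I}\theta_\cB d_\cB,\qquad \bar y=\sum_{\cB\in\mathcal I}\theta_\cB y_\cB,
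\]
where the weights $\theta_\cB\propto\|v_\cB\|^{-2}$ sum to one. An accepted block with $v_\cB=0$ passes the test and gets weight one. Otherwise start a new empty block and go to Step 2.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} gives the full procedure. An \emph{outer iteration} ends with a move or a record, and it uses at most three constraint Jacobians. For $q=1$ the method is deterministic, and an outer iteration solves exactly one subproblem and uses at most three gradients of $f$. Let $K$ be the number of outer iterations, $K_{\rm in}$ the number of subproblems, and $\mathcal G$ the number of component gradients.

\section{Convergence Analysis}\label{sec:analysis}

The analysis rests on the following hypotheses.

\begin{assumption}[Global regularity]\label{ass:global}
The centers lie in a set $\cK\subseteq\mathbb R^n$ with the following properties.
\begin{enumerate}
\item[(G1)] There are $M,\sigma,\delta>0$ such that, for $x\in\cK$, one has $\|\nabla f(x)\|\le M$, $\|J(x)\|\le M$, and
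\[
\|J(x)^\top y\|\ge\sigma\|y\|\quad\text{for all }y=(\lambda,\mu)\in S(x)\text{ with }\mu\ge0 .
\]
Here $S(x)=\{(\lambda,\mu):\mu_j=0\text{ whenever }c_j(x)<-\delta\}$. We set $\rho=(M+2)/\sigma$. If $m=p=0$, this condition is omitted and $\rho=1$.
\item[(G2)] There is $r_0>0$ such that the following hold on the closed ball of radius $r_0$ around each $x\in\cK$. First, $f\ge f_{\min}$. Second, every $\varphi\in\{f\}\cup\{y^\top a:\|y\|\le\rho\}$ is twice continuously differentiable, with
\[
\|\nabla^2\varphi(x')\|\le L,\qquad \|\nabla^2\varphi(x')-\nabla^2\varphi(x)\|\le\omega(\|x'-x\|),
\]
where $\omega$ is continuous and strictly increasing and $\omega(0)=0$. Third,
\[
\frac1N\sum_{\ell=1}^N\|\nabla F_\ell(x')-\nabla F_\ell(x)\|^2\le L^2\|x'-x\|^2 .
\]
\end{enumerate}
\end{assumption}

The only hypothesis on the run is that the centers lie in $\cK$, and it is vacuous if $\cK=\mathbb R^n$. For compact $\cK$, (G2) follows from the smoothness assumed in \cite{TA}, and (G1) follows by compactness from the extended MFCQ at each point of $\cK$. Condition (G1) replaces the assumptions of \cite{TA} on multipliers, penalties and steps. Some such condition is needed, since \eqref{eq:problem} could otherwise be infeasible.

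The next assumption is needed only for the fastest rates.

\begin{assumption}[Curvature qualification]\label{ass:curv}
There is $\kappa\ge0$ such that $\|\nabla^2(y^\top a)(x)\|\le\kappa\|J(x)^\top y\|$ whenever $x\in\cK$, $V(x)\le\delta$ and $y\in S(x)$.
\end{assumption}

It holds with $\kappa=0$ for affine constraints. It holds with $\kappa=L/(\rho\sigma')$ under uniform LICQ, that is, if $\|J(x)^\top y\|\ge\sigma'\|y\|$ for these $x$ and $y$.

Throughout this section Assumption~\ref{ass:global} is in force, and the parameters satisfy
\begin{equation}\label{eq:param}
0<\tau\le R\le r_0,\qquad \beta=\omega(R)\le\gamma\le L,\qquad \eta:=\sqrt{2n}\,\omega(\tau)\le\frac{\beta}{4q^2}.
\end{equation}
The last condition is met by taking $\tau$ small. Let $T$ be the number of moves, and put
\[
\Delta=f(x^0)-f_{\min}+\rho V(x^0),\qquad \overline T=1+\frac{\Delta}{\eps R},\qquad A=4nL+18n\beta\overline T .
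\]
All sums and counts are first taken over a fixed finite number of inner steps. The bounds do not depend on that number, so they extend to the whole run by monotone convergence.

\subsection{Consistency of the Learned Curvature}

Finite differences are not exact Hessian--vector products. The first lemma shows that the updates are nevertheless exact for a nearby matrix.

\begin{lemma}[Error envelope]\label{lem:envelope}
For each stage there are symmetric matrices $\widetilde H_f$ and $\widetilde H(y)$, the latter linear in $y$, with the following properties for all $\|y\|\le\rho$.
\begin{enumerate}
\item[(i)] $\|\widetilde H_f-\nabla^2f(x)\|\le\eta$ and $\|\widetilde H(y)-\nabla^2(y^\top a)(x)\|\le\eta$.
\item[(ii)] Throughout the stage, $E_f=G-\widetilde H_f$ and $E(y)=C(y)-\widetilde H(y)$ satisfy
\[
-P_f\preceq E_f\preceq P_f\preceq3LI,\qquad -P_a\preceq E(y)\preceq P_a\preceq3LI .
\]
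\item[(iii)] The kernel of each envelope is the span of the vectors learned by its table in the stage. The corresponding error matrices vanish on this kernel.
\end{enumerate}
If $q=1$, the total decrease of $\operatorname{tr}(P_f+P_a)$ caused by learning is at most $4nL+18n\beta T$.
\end{lemma}

\begin{proof}
Fix $\varphi=f$ with $B=G$, or $\varphi=y^\top a$ with $B=C(y)$. By linearity, $B$ obeys \eqref{eq:update}. With $\Pi=I-zu^\top$ we have
\[
P^+=\Pi P\Pi^\top,\qquad 0\preceq P^+\preceq P,\qquad \ker P^+=\ker P\oplus\operatorname{span}\{u\}.
\]
Each stage starts with $0\prec P\preceq3LI$. This proves the claims about $P$ alone. It also shows that the directions $u_1,u_2,\dots$ used by the table in the stage are orthonormal, so there are at most $n$ of them. The projector used with $u_i$ is $Q_i=I-\sum_{j<i}u_ju_j^\top$.

Put $b_i=Q_i(D_\varphi(u_i)-\nabla^2\varphi(x)u_i)$, so that $\|b_i\|\le\omega(\tau)$, and define
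\[
\widetilde H=\nabla^2\varphi(x)+\sum_i\bigl(b_iu_i^\top+u_ib_i^\top-(u_i^\top b_i)u_iu_i^\top\bigr).
\]
This is linear in $\varphi$. In an orthonormal basis extending $(u_i)$, the $i$th summand is supported in row $i$ and column $i$, from the diagonal onward. The sum therefore has squared Frobenius norm at most $2n\,\omega(\tau)^2$, which gives (i). Moreover, $Q_i\widetilde Hu_i=Q_iD_\varphi(u_i)$.

Let $E=B-\widetilde H$, and suppose that $\pm E\preceq P$ before an update. If $Pw=0$, the nonnegative numbers $w^\top(P\pm E)w$ sum to zero. Hence $(P\pm E)w=0$, and so $Ew=0$. Thus $E=QEQ$, and $r=Q(\widetilde H-B)u=-Eu$. Substitution in \eqref{eq:update} gives $E^+=\Pi E\Pi^\top$, and therefore $\pm E^+\preceq P^+$.

It remains to start this induction. Since $\eta\le\beta$, it suffices that each stage begins with
\[
\pm(B-\nabla^2\varphi(x))\preceq P-\beta I .
\]
This holds after a reset, because $L\le2L-\beta$. After a move, the Hessian at the new center is within $\eta+\beta\le2\beta$ of the previous $\widetilde H$, and $P$ has been increased by $3\beta I$. So it holds then too, and (ii) and (iii) follow.

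Finally let $q=1$. Each envelope starts with trace $2nL$ and gains $3n\beta$ per move. Consecutive resets are more than $L/(3\beta)$ moves apart, and a reset adds at most $2nL$. The total trace supplied to one table is thus at most $2nL+9n\beta T$.
\end{proof}

The matrices $\widetilde H$ depend on the whole stage, including later random choices. They will appear only in pathwise inequalities, never inside a conditional expectation. Let $\widetilde f(d)$ and $\widetilde a(d)$ be the quadratic Taylor models of $f$ and $a$ at $x$, with these matrices in place of the Hessians. Taylor's theorem, \eqref{eq:psi}, and $\beta+\eta\le2\gamma$ give, for $\|d\|\le R$,
\begin{equation}\label{eq:taylor}
\Phi(x+d)\le\widetilde f(d)+\psi(\widetilde a(d))+2\gamma\|d\|^2,\qquad
|\psi(\widehat a(d))-\psi(\widetilde a(d))|\le\tfrac12\|d\|_{P_a}^2 .
\end{equation}

\subsection{Sampling Error Control and Merit Summability}

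For the $k$th inner step define
\[
e_k=\xi+E_fd^-,\qquad \alpha_k=\|s\|_{P_f}^2,\qquad \zeta_k=\|d\|_{P_a}^2,
\]
with all quantities as they stand in Step 2. The vector $e_k$ is the error of $\nabla f(x)+\xi+Gd^-$ as an estimate of $\nabla\widetilde f(d^-)$.

\begin{lemma}[Sampling error]\label{lem:noise}
There are numbers $\bar e_k\ge\|e_k\|$, determined before the random choices of inner step $k$, such that
\[
|e_k^\top s|\le\frac{\bar e_k^2}{4L}+\frac{\alpha_k}2,\qquad
\E\sum_k\bar e_k^2\le2L\,\E\sum_k\alpha_k .
\]
If $q=1$, then $e_k=0$ for all $k$.
\end{lemma}

\begin{proof}
After Step 1 or Step 6 we have $\xi=0$ and $E_fd^-=0$, so the error is zero. This settles $q=1$, with $\bar e_k=0$.

Let $q>1$. The objective table is reset at every stage. By induction in \eqref{eq:update}, $P_f=2LQ_f$, $z=u$ and $Q_fGQ_f=0$. Hence
\[
\alpha_k=2L\|\bar s_k\|^2,\qquad E_fs=-Q_f\widetilde H_f\bar s_k .
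\]
In Step 4 the error changes by the increment in \eqref{eq:batch} plus $E_fs$. The conditional mean of that increment is within $(\omega(\tau)+\eta)\|\bar s_k\|\le2\eta\|\bar s_k\|$ of $Q_f\widetilde H_f\bar s_k$. Its conditional variance is at most $L^2\|\bar s_k\|^2/q^2$.

Let $\chi_k$ be the sum of the centered increments since $\xi$ was last set to zero, up to step $k-1$. Let $\Lambda_k$ be the sum of the corresponding $\|\bar s_i\|$. Then
\[
\|e_k\|\le\bar e_k:=\|\chi_k\|+2\eta\Lambda_k .
\]
The objective table does not change over these steps, so $e_k$ lies in the range of $Q_f$. Thus $|e_k^\top s|\le\bar e_k\|\bar s_k\|\le\bar e_k^2/(4L)+\alpha_k/2$.

Put $W_k=q(q-|\cB|)\in[q,q^2]$, evaluated in Step 2. If step $k$ is not a move, this weight falls by $q$ with probability $1/q$, independently of the mini-batch. When it reaches zero, $\chi$ and $\Lambda$ are cleared. They are also cleared by a move. Conditioning on the history through Step 2 of step $k$ therefore gives
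\begin{align*}
\E_k\bigl[W_{k+1}\|\chi_{k+1}\|^2\bigr]&\le(W_k-1)\|\chi_k\|^2+L^2\|\bar s_k\|^2,\\
\E_k\bigl[W_{k+1}\Lambda_{k+1}^2\bigr]&\le(W_k-1)(\Lambda_k+\|\bar s_k\|)^2\le(W_k-\tfrac12)\Lambda_k^2+2q^4\|\bar s_k\|^2 .
\end{align*}
Summation yields $\E\sum\|\chi_k\|^2\le L^2\,\E\sum\|\bar s_k\|^2$ and $\E\sum\Lambda_k^2\le4q^4\,\E\sum\|\bar s_k\|^2$. Since $\eta\le L/(4q^2)$, we obtain
\[
\E\sum_k\bar e_k^2\le4L^2\,\E\sum_k\|\bar s_k\|^2=2L\,\E\sum_k\alpha_k. \qedhere
\]
\end{proof}

\begin{lemma}[Merit summability]\label{lem:merit}
Let $\sum_{\rm rec}$ denote summation over the inner steps that produce a record. Then
\[
\tfrac12\,\E\sum_k\alpha_k+\E\sum_{\rm rec}\zeta_k+\eps R\,\E T\le\Delta .
\]
In particular, $\E[T+1]\le\overline T$.
\end{lemma}

\begin{proof}
At the latest step $d$ of the stage, and with the current constraint table, consider
\[
\Theta=\widetilde f(d)+\psi(\widehat a(d))+2\|d\|_{P_a}^2+3\gamma\|d\|^2 .
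\]
A stage begins with $d=0$ and $\Theta=\Phi(x)$. By \eqref{eq:taylor}, at all times
\[
\Theta\ge\Phi(x+d)+\gamma\|d\|^2\ge f_{\min}.
\]
A move therefore lowers $\Theta$ by at least $\gamma R^2=\eps R$.

In an inner step, the change in $\Theta$ equals
\[
\mathcal M(d)-\mathcal M(d^-)-2\alpha_k-e_k^\top s-\tfrac12s^\top E_fs .
\]
By \eqref{eq:accept} and Lemmas~\ref{lem:envelope} and~\ref{lem:noise}, this is at most $-\alpha_k+\bar e_k^2/(4L)$.

Once the constraint table has learned $d$, we have $P_ad=0$ and $\widehat a(d)=\widetilde a(d)$. By \eqref{eq:taylor}, this lowers $\Theta$ by at least $2\zeta_k-\frac12\zeta_k\ge\zeta_k$. The remaining updates in Steps 5 and 6 do not change $\Theta$.

Adding these changes gives, on every path,
\[
\sum_k\alpha_k+\sum_{\rm rec}\zeta_k+\eps RT\le\Delta+\frac1{4L}\sum_k\bar e_k^2 .
\]
Take expectations and apply Lemma~\ref{lem:noise}. The expectations are finite because $\alpha_k\le12LR^2$.
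\end{proof}

\subsection{Orthogonality of the Residuals}

To each record attach $v^f=\widetilde H_fd-g$ and $v=v^f+v^a$. By Lemma~\ref{lem:envelope}(iii), the vector $v_\cB$ of Step 6 is the mean of $v$ over the block. With the matrices of Step 2,
\begin{equation}\label{eq:v}
v^f=-e_k-(E_f+4P_f)s,\qquad v^a=-(E(y)+4P_a)d .
\end{equation}
Differentiating \eqref{eq:model} shows that
\[
\nabla_x\cL(x,y)+(\widetilde H_f+\widetilde H(y))d=v+\nabla\mathcal M(d)-6\gamma d .
\]
Write $H(y)=\nabla^2_{xx}\cL(x,y)$. A record has $\|\nabla\mathcal M(d)\|\le\eps$, and $2\eta R\le\eps$. Hence
\begin{equation}\label{eq:record}
\|\nabla_x\cL(x,y)+H(y)d-v\|\le8\eps .
\end{equation}

\begin{lemma}[Residual bounds]\label{lem:res}\leavevmode
\begin{enumerate}
\item[(i)] The vectors $v_\cB$ of one stage are mutually orthogonal.
\item[(ii)] $\E\sum_{\rm rec}\|v\|^2\le766L\Delta$ and $\E\sum_\cB\|v_\cB\|^2\le766L\Delta/q^2$.
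\item[(iii)] If $q=1$, each record satisfies $\|v\|^2\le25(\alpha_k+\zeta_k)t_k$. Here $t_k$ is the decrease of $\operatorname{tr}(P_f+P_a)$ in Steps 5 and 6 of that iteration.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:v}, $v^f$ lies in the range of $P_f$ and $v^a$ in the range of $P_a$. Every earlier $v_\cB$ of the stage lies in both kernels, which gives (i). The same argument shows that the vectors $v^a$ of one stage are mutually orthogonal.

(ii) Put $S_f=E_f+4P_f$ and $S_a=E(y)+4P_a$. Then $0\preceq S_f\preceq5P_f\preceq15LI$, and likewise for $S_a$. Hence
\[
\|v^f\|^2\le2\bar e_k^2+150L\alpha_k,\qquad \|v^a\|^2\le75L\zeta_k .
\]
The first right-hand side is determined before the coin toss in Step 4. Lemmas~\ref{lem:noise} and~\ref{lem:merit} therefore give
\[
\E\sum_{\rm rec}\|v^f\|^2\le\frac{308L\Delta}q,\qquad \E\sum_{\rm rec}\|v^a\|^2\le75L\Delta .
\]
The first claim follows from $\|v\|^2\le2\|v^f\|^2+2\|v^a\|^2$. For the second, convexity and the orthogonality of the $v^a$ give
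\[
\|v_\cB\|^2\le\frac2q\sum_{j\in\cB}\|v_j^f\|^2+\frac2{q^2}\sum_{j\in\cB}\|v_j^a\|^2 .
\]

(iii) Here $e_k=0$. With $P=P_f+P_a$, the Cauchy--Schwarz inequality gives
\[
\|v\|^2=-v^\top S_fs-v^\top S_ad\le5\|v\|_P\sqrt{\alpha_k+\zeta_k}.
\]
The updated sum $P^+$ satisfies $P^+\preceq P$ and $P^+v=0$. Therefore $\|v\|_P^2=v^\top(P-P^+)v\le t_k\|v\|^2$, and (iii) follows.
\end{proof}

\subsection{Transfer of Averaged QCQP Optimality to NLP KKT Conditions}

The records being averaged may have different active sets and distant multipliers. The next lemma controls both effects.

\begin{lemma}[Averaged KKT transfer]\label{lem:transfer}
Suppose that
\begin{equation}\label{eq:small}
11LR\le1,\qquad MR+3LR^2/\rho+\rho\eps\le\delta .
\end{equation}
Then every output of Algorithm~\ref{alg} has $\bar y\in Y$ and
\[
\mathcal E(\bar x,\bar y)\le(11+\rho+2\rho^2)\eps+(30+3/\rho)LR^2+\Gamma,
\]
where one may take
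\[
\Gamma=\begin{cases}
0&\text{if averaging is off},\\
(L/\rho)R^2\sqrt{54L/\eps}&\text{in all cases},\\
22\kappa LR^2&\text{under Assumption~\ref{ass:curv}}.
\end{cases}
\]
If $m=p=0$, then $\|\nabla f(\bar x)\|\le11\eps$, and \eqref{eq:small} is not needed.
\end{lemma}

\begin{proof}
Index the records of the blocks in $\mathcal I$ by $j$, and give each record of $\cB$ the weight $\theta_j=\theta_\cB/q$. Bars denote weighted means. Let $w_j=\widehat a(d_j)$, computed with the matrices of the subproblem that produced $d_j$. Thus $y_j=\nabla\psi(w_j)\in Y$, and so $\bar y\in Y$. Lemma~\ref{lem:res}(i) and the termination test give
\begin{equation}\label{eq:vbar}
\|\bar v\|^2=\Bigl(\sum_{\cB\in\mathcal I}\|v_\cB\|^{-2}\Bigr)^{-1}\le\eps^2 .
\end{equation}
Lemma~\ref{lem:envelope} gives $\|C(y)\|\le5L$ for $\|y\|\le\rho$. Together with (G2), this implies
\begin{equation}\label{eq:lin}
\|w_j-a(x)-J(x)d_j\|\le\frac{5LR^2}{2\rho},\qquad \|a(\bar x)-\bar w\|\le\frac{3LR^2}\rho .
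\end{equation}

\emph{Feasibility.} By \eqref{eq:small} and \eqref{eq:lin}, $\|w_j-a(x)\|\le\delta-\rho\eps$. Hence $y_j\in S(x)$ by \eqref{eq:psi}. The acceptance test and (G1) give
\[
\sigma\|y_j\|\le\|J(x)^\top y_j\|\le M+11LR<\sigma\rho .
\]
So $\|y_j\|<\rho$, and \eqref{eq:psi} yields $w_j^\sharp=\eps y_j$. Consequently
\[
V(x)\le\delta,\qquad \|\bar w^\sharp\|\le\rho\eps,\qquad V(\bar x)\le\rho\eps+3LR^2/\rho .
\]

\emph{Complementarity.} The acceptance test gives $\|J(x)^\top(y_i-y_j)\|\le22LR$. With \eqref{eq:lin} and the firm nonexpansiveness of $\operatorname{proj}_Y$, we get
\begin{equation}\label{eq:pair}
\eps\|y_i-y_j\|^2\le(y_i-y_j)^\top(w_i-w_j)\le44LR^2+10LR^2=54LR^2 .
\end{equation}
Since $y_j^\top w_j=\eps\|y_j\|^2\ge0$,
\[
-\bar y^\top\bar w\le\sum_j\theta_jy_j^\top w_j-\bar y^\top\bar w
=\tfrac12\sum_{i,j}\theta_i\theta_j(y_i-y_j)^\top(w_i-w_j)\le27LR^2 .
\]
Therefore
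\[
\|\bar\mu\odot\bar w_c\|_1=-\bar y^\top\bar w+\bar\lambda^\top\bar w_h+2\bar\mu^\top[\bar w_c]^+\le27LR^2+2\rho^2\eps .
\]
By \eqref{eq:lin}, $\|\bar\mu\odot c(\bar x)\|\le30LR^2+2\rho^2\eps$.

\emph{Stationarity.} The vector $\nabla_x\cL(\bar x,\bar y)$ is within $2\beta R\le2\eps$ of
\[
\nabla_x\cL(x,\bar y)+H(\bar y)\bar d
=\sum_j\theta_j\bigl[\nabla_x\cL(x,y_j)+H(y_j)d_j\bigr]+\sum_j\theta_j\bigl(H(\bar y)-H(y_j)\bigr)d_j .
\]
The first sum has norm at most $9\eps$, by \eqref{eq:record} and \eqref{eq:vbar}. The second has norm at most $R\max_{i,j}\|\nabla^2((y_i-y_j)^\top a)(x)\|$. This vanishes if there is one record or no constraint. In general it is at most $(L/\rho)R\cdot R\sqrt{54L/\eps}$, by (G2) and \eqref{eq:pair}. Under Assumption~\ref{ass:curv} it is at most $22\kappa LR^2$, because $V(x)\le\delta$ and $y_i-y_j\in S(x)$.

Adding the three estimates proves the lemma.
\end{proof}

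\subsection{Iteration and Oracle Complexity}

\begin{proposition}[Operation counts]\label{prop:count}
Algorithm~\ref{alg} terminates almost surely, and $\E K_{\rm in}\le q\,\E K$. With averaging on,
\begin{equation}\label{eq:count1}
\E K\le767q\overline T+\frac{28\sqrt{L\Delta\overline T}}\eps,\qquad
\E\mathcal G\le C_1(N+q^4)\Bigl(\overline T+\frac{\sqrt{L\Delta\overline T}}{q\eps}\Bigr),
\end{equation}
where $C_1$ is a numerical constant. If $q=1$, then
\begin{equation}\label{eq:count2}
K\le767\overline T+\begin{cases}
(50\Delta A\overline T/\eps^2)^{1/3}&\text{with averaging on},\\[1mm]
\min\{766L\Delta/\eps^2,\ \sqrt{50\Delta A}/\eps\}&\text{with averaging off}.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let $K_b$ be the number of completed blocks. Let $\mathcal Z$ be the set of accepted blocks at which the method does not stop, and put $Z=|\mathcal Z|$.

If a record has $\|v\|\le LR$, then \eqref{eq:record}, $\|H(y)\|\le2L$ and $\eps\le LR$ give $\|\nabla_x\cL(x,y)\|\le11LR$. So each rejected block contains a record with $\|v\|>LR$. By Lemma~\ref{lem:res}(ii), the expected number of rejected blocks is at most $766\Delta/(LR^2)\le766(\overline T-1)$. Each stage leaves at most $q-1$ records in an unfinished block. Hence
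\begin{equation}\label{eq:KZ}
\E K_b\le766\overline T+\E Z,\qquad \E K\le q\,\E[K_b+T+1]\le q(767\overline T+\E Z).
\end{equation}

Suppose that averaging is on. The termination test fails at the last block of $\mathcal Z$ in each stage, so
\begin{equation}\label{eq:inverse}
\sum_{\mathcal Z}\|v_\cB\|^{-2}\le(T+1)/\eps^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $Z^2\le\eps^{-2}(T+1)\sum_{\mathcal Z}\|v_\cB\|^2$. A second application, with Lemmas~\ref{lem:merit} and~\ref{lem:res}(ii), gives
\[
\E Z\le\frac{\sqrt{766L\Delta\overline T}}{q\eps}.
\]
This proves the first bound in \eqref{eq:count1}.

Now let $q=1$, so that the run is deterministic. Lemmas~\ref{lem:envelope} and~\ref{lem:merit} give $\sum_{\mathcal Z}t_k\le A$ and $\sum_{\mathcal Z}(\alpha_k+\zeta_k)\le2\Delta$. With averaging on, Lemma~\ref{lem:res}(iii), H\"older's inequality and \eqref{eq:inverse} yield
\[
Z\le\sum_{\mathcal Z}\bigl(25(\alpha_k+\zeta_k)\,t_k\,\|v\|^{-2}\bigr)^{1/3}\le(50\Delta A\overline T/\eps^2)^{1/3}.
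\]
With averaging off, $\|v\|>\eps$ on $\mathcal Z$. Thus $Z\eps^2\le766L\Delta$, and
\[
Z\eps\le\sum_{\mathcal Z}5\sqrt{(\alpha_k+\zeta_k)t_k}\le\sqrt{50\Delta A}.
\]
Together with \eqref{eq:KZ}, this proves \eqref{eq:count2}.

Each inner step ends an outer iteration with conditional probability at least $1/q$. Hence $\E K_{\rm in}\le q\,\E K<\infty$, and the method terminates almost surely. Finally,
\[
\mathcal G\le N(T+1)+3NK_b+2q^2K_{\rm in},
\]
which gives the second bound in \eqref{eq:count1}.
\end{proof}

\begin{theorem}[KKT complexity]\label{thm:main}
Let Assumption~\ref{ass:global} hold with $\omega(r)=L_2r$, and choose $\beta$ and $\tau$ as in \eqref{eq:param}. There are $\eps_0,C>0$ that depend only on $L,L_2,M,\sigma,\delta,r_0,\Delta$, and on $\kappa$ in case (c), such that the following holds for $\eps\le\eps_0$. In each case below, Algorithm~\ref{alg} terminates almost surely, and every output satisfies
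\[
\bar\mu\ge0,\qquad \mathcal E(\bar x,\bar y)\le C\eps .
\]
\begin{enumerate}
\item[(a)] Let $R=\sqrt{\eps/L_2}$ and $q=1$, with averaging off. Then
\[
K\le C\min\{\eps^{-2},\ n^{1/2}\eps^{-3/2}\}.
\]
\item[(b)] Let $R=\eps^{3/4}$, with averaging on. If $q=1$, then
\[
K\le C\min\{\eps^{-15/8},\ \eps^{-7/4}+n^{1/3}\eps^{-19/12}\}.
\]
If $q=\lceil N^{1/4}\rceil$, then
\[
\E K\le C(N^{1/4}\eps^{-7/4}+\eps^{-15/8}),\qquad \E\mathcal G\le C(N\eps^{-7/4}+N^{3/4}\eps^{-15/8}).
\]
\item[(c)] Let Assumption~\ref{ass:curv} also hold, and let $R=\sqrt{\eps/L_2}$, with averaging on. If $q=1$, then
\[
K\le C\min\{\eps^{-7/4},\ n^{1/3}\eps^{-3/2}\}.
\]
If $q=\lceil N^{1/4}\rceil$, then
\[
\E K\le C(N^{1/4}\eps^{-3/2}+\eps^{-7/4}),\qquad \E\mathcal G\le C(N\eps^{-3/2}+N^{3/4}\eps^{-7/4}).
\]
For $N\le1/\eps$, these two bounds are $O(\eps^{-7/4})$ and $O(N^{3/4}\eps^{-7/4})$.
\end{enumerate}
\end{theorem}

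\begin{proof}
For small $\eps$, both choices of $R$ satisfy $R\le r_0$, $L_2R\le\eps/R\le L$ and \eqref{eq:small}. They also satisfy $R^2=O(\eps)$. In cases (a), (b) and (c), use respectively the first, second and third value of $\Gamma$ in Lemma~\ref{lem:transfer}. Each is $O(\eps)$, which gives the residual bound.

In (a) and (c) we have $\overline T=O(\eps^{-3/2})$, and in (b) we have $\overline T=O(\eps^{-7/4})$. In all cases
\[
A=4nL+18nL_2(R+\Delta/\eps)=O(n/\eps).
\]
Substitute these estimates into \eqref{eq:count1} and \eqref{eq:count2}, using $N\le q^4\le16N$ when $q=\lceil N^{1/4}\rceil$.
\end{proof}

\begin{corollary}[Continuous Hessians]\label{cor:c2}
Let Assumption~\ref{ass:global} hold for a fixed problem, with an arbitrary modulus $\omega$. With $q=1$, averaging off, and a suitable $R$, the output satisfies $\mathcal E(\bar x,\bar y)=O(\eps)$, and $K=o(\eps^{-2})$ as $\eps\to0$.
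\end{corollary}

\begin{proof}
Replace $\omega(r)$ by $\omega(r)+r$, and define $R$ by $R\,\omega(R)=\eps$. Then $R^2\le\eps$ and $\beta=\gamma\to0$, so Lemma~\ref{lem:transfer} applies for small $\eps$. Moreover, $\overline T=1+\Delta\gamma/\eps^2=o(\eps^{-2})$ and $A=o(\eps^{-2})$. Now apply \eqref{eq:count2}.
\end{proof}

To assess optimality we use the following result of Zhou \cite[Theorem 4 and Section 2.2]{Zhou}. Consider unconstrained averages of $N$ twice continuously differentiable functions, in arbitrary dimension. Assume mean-square smoothness with constant $L$, an $L_2$-Lipschitz average Hessian, and an initial gap of at most $\Delta$. There are numerical constants $c_0\le1$ and $C_0\ge1$ with the following property. If
\begin{equation}\label{eq:regime}
\eps\le c_0L^2/(NL_2),\qquad L_2^{1/2}\Delta\eps^{-3/2}\ge C_0,
\end{equation}
then every randomized algorithm that achieves $\|\nabla f\|\le\eps$ with probability at least $2/3$ on this class needs $\Omega(N^{3/4}L^{1/2}L_2^{1/4}\Delta\eps^{-7/4})$ component queries.

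\begin{corollary}[Optimality]\label{cor:opt}
In the regime \eqref{eq:regime}, the component-gradient complexity of achieving $\|\nabla f\|\le\eps$ on this class is
\[
\Theta\bigl(N^{3/4}L^{1/2}L_2^{1/4}\Delta\,\eps^{-7/4}\bigr).
\]
Hence the dimension-free bound on $\E\mathcal G$ in Theorem~\ref{thm:main}(c) has the optimal order in $N$ and $\eps$ in this regime.
\end{corollary}

\begin{proof}
The class satisfies both assumptions with $m=p=0$, $\cK=\mathbb R^n$ and any $r_0$. Run case (c) with tolerance $\eps/11$ and $q=\lceil N^{1/4}\rceil$. By Lemma~\ref{lem:transfer}, $\|\nabla f(\bar x)\|\le\eps$. By \eqref{eq:regime}, $\overline T=O(L_2^{1/2}\Delta\eps^{-3/2})$, so \eqref{eq:count1} gives
\[
\E\mathcal G=O\bigl(NL_2^{1/2}\Delta\eps^{-3/2}+N^{3/4}L^{1/2}L_2^{1/4}\Delta\eps^{-7/4}\bigr)
\]
with a numerical constant. The second term dominates under \eqref{eq:regime}. By Markov's inequality, a run cut off at three times this bound succeeds with probability at least $2/3$. The matching lower bound is Zhou's.
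\end{proof}

\begin{remark}[Complexity interpretation]
The residual bound holds for every output; only the cost is random. The bounds on $K$ also bound the number of Jacobian evaluations. For $q>1$, the expected number of subproblems may be $q$ times larger than $\E K$. As in \cite{TA}, arithmetic inside the subproblems is not counted. The method needs the constants of Assumption~\ref{ass:global}, but not $\kappa$ or $\Delta$, and the analysis assumes exact arithmetic.
\end{remark}

\section{Conclusion and Future Scope}\label{sec:conclusion}

Learning constraint curvature from gradients improves the global complexity of SQCQP beyond the $O(\eps^{-2})$ bound of \cite{TA}. Under Assumptions~\ref{ass:global} and~\ref{ass:curv}, problems with nonlinear equality and inequality constraints admit the optimal high-accuracy finite-sum rate of unconstrained problems. Under MFCQ alone, our exponents are $15/8$ in $1/\eps$ and $1/2$ in $n$, in place of $7/4$ and $1/3$. The loss comes only from the term $\Gamma$ in Lemma~\ref{lem:transfer}, and we do not know whether it is necessary. No numerical experiments are reported here. An adaptive choice of the parameters and a study in finite precision remain for future work.

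\end{document}
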